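# Nearly Logarithmic Hardness of Odd Cycle Packing and the Limits of Weak Separation, Assuming NP ≠ ZPP

Claude

*Autonomous unpublished manuscript*

## Abstract

The odd cycle packing number ocp(G) of an n-vertex graph G is the maximum number of vertex-disjoint odd cycles in G. Bock, Faenza, Moldenhauer and Ruiz-Vargas showed that a greedy algorithm separates graphs with ocp ≥ n/L from graphs with ocp < n/L². They used this weak separation, with L = log n, to screen the inputs of their approximation scheme for stable set.

We show that the exponent 2 is optimal for L up to log n, unless NP = ZPP. For every ε > 0 and every efficiently computable L between a large constant and log n, no polynomial-time algorithm separates ocp ≥ n/L from ocp ≤ n/L^{2−ε}, even in graphs of maximum degree three. Under the same assumption, we prove that ocp cannot be approximated within a factor o(log n/log log n) in general graphs. The previous lower bound was log^{1/2−ε} n, under a stronger assumption. Our bound also holds for packing cycles that meet a prescribed vertex set, where it matches the known O(log n)-approximation up to a factor O(log log n).

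## 1 Introduction

The odd cycle packing problem asks for a largest family of vertex-disjoint odd cycles in an undirected graph G. Its optimum ocp(G) matters in integer programming, because the largest absolute value of a sub-determinant of the edge-node incidence matrix of G is Δ = 2^{ocp(G)} [13]. It also governs the stable set problem. Stable set is solvable in polynomial time when ocp is bounded [10], and Bock, Faenza, Moldenhauer and Ruiz-Vargas [4] gave a polynomial-time approximation scheme for graphs with ocp = o(n/log n).

To recognize the inputs on which their scheme is fast, Bock et al. analyze the algorithm that repeatedly removes a shortest odd cycle. They prove that it finds at least ocp(G)²/n cycles [4, Theorem 3]. It is therefore an (n/ocp)-approximation, and it distinguishes ocp ≥ n/L from ocp < n/L² for every L. Their *weak separation theorem* [4, Theorem 2] applies this with L of order log n. It leaves undecided the graphs whose packing number lies between n/log² n and n/log n.

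Known lower bounds do not explain this window. The strongest one we are aware of is a factor log^{1/2−ε} n, assuming NP ⊄ ZPTIME(n^{polylog n}). It is inherited from the bound of Friggstad and Salavatipour [11] for packing arbitrary cycles, see [6, Section 3]. This leads to two questions:

- Can another polynomial-time algorithm narrow the window left by weak separation?
- Is packing odd cycles harder than packing cycles?

**Our contribution.** We first show that, unless NP = ZPP, the window cannot be narrowed by any fixed power of log n.

**Theorem 1 (Limit of weak separation).** *For every 0 < ε < 1 there is a constant L₀ with the following property. Let L = L(n) be an integer function, computable in time polynomial in n, with L₀ ≤ L(n) ≤ log n for all large n. Unless NP = ZPP, no polynomial-time algorithm distinguishes between*

$$\mathrm{ocp}(G)\ge n/L \qquad\text{and}\qquad \mathrm{ocp}(G)\le n/L^{2-\varepsilon}$$

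*for n-vertex graphs G of maximum degree at most three.*

**Corollary 2.** *Let 0 < ε < 1. Unless NP = ZPP, none of the following can be done in polynomial time, even in graphs of maximum degree at most three:*

1. *distinguishing ocp ≥ n/log n from ocp ≤ n/log^{2−ε} n;*
2. *finding an O((n/ocp)^{1−ε})-approximate odd cycle packing whenever ocp ≥ n/log n;*
3. *approximating the maximum number of vertex-disjoint, or of edge-disjoint, odd cycles within a factor log^{1−ε} n.*

Edge-disjoint cycle packing has an O(√log n)-approximation [19]. Under our assumption, the third item thus answers the second question affirmatively for edge-disjoint packings, and for vertex-disjoint packings in graphs of maximum degree three.

Without the degree bound we obtain a larger gap. It holds even if the good instances have an odd cycle transversal of the same size as the packing. We write oct(G) for the minimum size of such a transversal.

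**Theorem 3.** *There is a constant c such that, unless NP = ZPP, no polynomial-time algorithm, given an n-vertex graph G and an integer k, distinguishes between*

$$\mathrm{ocp}(G)=\mathrm{oct}(G)=k \qquad\text{and}\qquad \mathrm{ocp}(G)\le c\,\frac{\log\log n}{\log n}\,k .$$

Under the same assumption, log Δ therefore has no o(log n/log log n)-approximation for 0/1-matrices with n columns and two ones per row.

For S ⊆ V(G), an *S-cycle* is a cycle that meets S. Pontecorvi and Wollan [20] gave an O(log n)-approximation for packing vertex-disjoint S-cycles. Our instances give a nearly matching lower bound.

**Corollary 4.** *Unless NP = ZPP, packing vertex-disjoint S-cycles has no polynomial-time o(log n/log log n)-approximation.*

Theorem 1 makes no claim for L > log n. For general graphs, a wide gap remains between Theorem 3 and the O(√n)-approximation of [18].

The main idea is as follows. Earlier reductions create one intended cycle for each local solution of a constraint system, and let conflicting cycles share an edge. A random construction forces almost all other cycles to pass through about log n branch points. For a gap of L, however, an intended cycle needs about L conflicts, and hence about L branch points. The other cycles are then only about (log n)/L times longer, which limits the gap to about √log n.

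We place many conflicts inside one planar *box*, which counts as a single step in the length argument. Planarity enforces the conflicts however a cycle is routed inside the box. A box contains many short cycles, which would ruin a reduction to ordinary cycle packing. Here they are harmless, because they can all be made even. For Theorem 3 we also put vertices shared by many intended cycles between consecutive boxes. This makes the capacity available to unintended cycles proportional to the optimum of the good instances.

**Organization of the paper.** The rest of this section covers notation and earlier work. Section 2 gives a general reduction from constraint systems to odd cycle packing. Section 3 applies it to two known PCP theorems and derives the results above.

### 1.1 Notation

Graphs are finite, simple and undirected. Disjoint means vertex-disjoint unless stated otherwise. A graph is *subcubic* if its maximum degree is at most three. Logarithms are binary, and [M] = {1, …, M}.

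A *(q, F)-system* Φ over an alphabet Σ, with |Σ| ≥ 2, consists of a set of variables and a list of m ≥ 1 *tests*. A test names a sequence of q distinct variables and lists at most F distinct tuples in Σ^q that it accepts. We write val(Φ) for the largest fraction of tests satisfied by one assignment. A test on fewer than q distinct variables can be padded with dummy variables that must take a fixed symbol. This changes neither F nor val(Φ).

A *view* is a test together with one of its accepted tuples. We denote the set of views by A, and the number of views whose test contains the variable x by d_x. Thus |A| ≤ Fm and ∑ₓ d_x = q|A|.

### 1.2 Related work

Kawarabayashi and Reed [18] showed that the natural linear relaxation of odd cycle packing has integrality gap Θ(√n), and proved polynomial inapproximability for the directed problem. Planar graphs admit a (3+ε)-approximation [22]. Di Summa et al. [6] used a constant gap for ocp to prove hardness of finding largest sub-determinants. For packing sets or cycles of a fixed size L, hardness almost linear in L is known [17, 14]. Those results are close in spirit to Theorem 1 for constant L.

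Several of our ingredients come from earlier work. Conflicts between views are those of Feige et al. [9]. The split into intended, short unintended and long cycles in a random construction follows Andrews and Zhang [2], Andrews et al. [1], and Friggstad and Salavatipour [11]. Replacing a variable by randomly chosen copies, as in Lemma 7, is Trevisan's degree reduction [23]. Replacing a crossing by a shared edge is familiar from the grid example of Garg, Vazirani and Yannakakis [12]. Planarity is also used, in a different way, in the hardness proofs for disjoint paths by Chuzhoy, Kim and Nimavat [5].

## 2 From constraint systems to odd cycles

### 2.1 A planar box

A box stands for one copy of a variable. Paths that agree on the value of the variable can traverse the box together, and paths that disagree cannot.

**Lemma 5.** *Given values σ₁, …, σ_ℓ ∈ Σ, one can construct in polynomial time a subcubic graph with distinct vertices u₁, v₁, …, u_ℓ, v_ℓ of degree one, and a u_i–v_i path P_i for each i, such that for i ≠ j:*

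1. *if σ_i = σ_j, then P_i and P_j are disjoint;*
2. *if σ_i ≠ σ_j, then every u_i–v_i path meets every u_j–v_j path.*

*The graph has 2ℓ + 2κ vertices and ℓ + 3κ edges, for some κ ≤ ℓ(ℓ−1)/2.*

*Proof.* Fix an order on Σ. Place the u_i on the left side of a rectangle, from top to bottom by increasing value. Place the v_i on the right side, from top to bottom by decreasing value. On both sides, break ties by increasing index.

Draw ℓ wires from left to right, turning the first order into the second by swapping neighboring wires as in bubble sort. Wires with equal values are never swapped, and any other pair is swapped once. Realize each of the κ swaps as follows: the two wires merge in a new vertex, follow a common edge to a second new vertex, and leave it in exchanged order.

The result is a plane subcubic graph of the stated size. Let P_i be the i-th wire. Two wires meet only where they are swapped, which proves (1). If σ_i ≠ σ_j, then the pairs {u_i, v_i} and {u_j, v_j} alternate on the boundary of the rectangle. The Jordan curve theorem gives (2). ∎

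We call u_i the *entry* and v_i the *exit* of the i-th wire. Both properties survive subdividing edges.

### 2.2 The reduction

Algorithm 1 creates M intended cycles for each view. Each of them visits the variables of its test twice, for a reason that will appear in Lemma 9. We put r = 2q.

---

**Algorithm 1: Reduction to odd cycle packing**

**Input:** a (q, F)-system Φ, and positive integers w and M such that w divides M.
**Output:** graphs H and G.

1. For each variable x and each *round* h ∈ {1, 2}, create a pool B(h, x) of d_x M/w *boxes*.
2. For each view a and each i ∈ [M], create a *route* ρ = (a, i). Let x₁, …, x_q be the variables of a, and let a₁, …, a_q be their values in a. For h ∈ {1, 2} and u ∈ [q], put j = (h−1)q + u and choose a box b_j(ρ) uniformly from B(h, x_u). We say that ρ visits this box in round h with value a_u.
3. Replace each box by the graph of Lemma 5, with one wire for each visiting route. Subdivide every edge once, with one exception: for each ρ, the edge at the exit of ρ in b_r(ρ) is subdivided twice.
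4. For each ρ and j ∈ [r], add a vertex, the j-th *link* of ρ. Join it to the exit of ρ in b_j(ρ) and to the entry of ρ in b_{j+1}(ρ), where b_{r+1} = b₁. These 2r edges are the *connectors* of ρ. Call the resulting graph H.
5. For each view a and j ∈ [r], choose a uniform permutation π_{a,j} of [M]. Give the j-th link of (a, i) the *label* (T, j, π_{a,j}(i)), where T is the test of a. Obtain G from H by identifying links with equal labels.

All random choices are independent.

---

The algorithm runs in time polynomial in M and the size of Φ, and H is subcubic. We also refer to the identified vertices of G as links.

A cycle of H or G is *global* if it contains a link. A cycle that is not global lies in one box. It avoids the twice-subdivided edges, since these are pendant in the box, and so it is even. Hence **every odd cycle is global**.

**Theorem 6.** *Let Φ be a (q, F)-system over Σ with m tests, and let 0 < s ≤ 1. Let g, w, M be positive integers such that w divides M and*

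$$w\ge \frac{rF\log|\Sigma|}{s},\qquad M\ge (2rw)^{2g+3}. \tag{1}$$

*Put k = mM. The output of Algorithm 1 has the following properties.*

*(a) If val(Φ) = 1, then always ocp(H) ≥ k and ocp(G) = oct(G) = k.*

*(b) With probability at least 0.9, H has at most 100rwFk vertices.*

*(c) If val(Φ) ≤ s, then with probability at least 0.8, H has at most (6s + rF/g)k disjoint global cycles and G has at most (6s + r/g)k.*

We prove (a) and (b) here, and (c) in the next subsection.

*Proof of (a).* The wires and connectors of a route form a cycle in H. This is also a cycle in G, because the links of a route have distinct labels. It is odd: it has 2r connectors, one edge subdivided twice, and otherwise only edges subdivided once.

Fix a satisfying assignment. For each test, select the view given by this assignment, and take the cycles of all its M routes. The selected routes that visit a common box have the same value there, so their wires are disjoint by Lemma 5. Their links have distinct labels, because we selected one view per test and each π_{a,j} is a permutation. This gives k disjoint odd cycles in both graphs.

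Now delete from G the at most k links with labels of the form (T, r, ·). The twice-subdivided edges become pendant paths and lie on no cycle. Every remaining cycle alternates between original vertices of the graphs of Lemma 5 and added vertices, so it is even. Hence k ≤ ocp(G) ≤ oct(G) ≤ k. ∎

*Proof of (b).* The number of boxes is

$$2\sum_x \frac{d_xM}{w}=\frac{r|A|M}{w}\le \frac{rFk}{w}. \tag{2}$$

A box visited by ℓ routes accounts for 2ℓ + 2κ original vertices, at most 2ℓ + 3κ subdividing vertices, and the ℓ links at its exits. The total is at most 5ℓ + 5κ ≤ 5ℓ². The number ℓ is binomial with mean w, so E[ℓ²] ≤ w² + w ≤ 2w². By (2), the expected number of vertices of H is at most 10rwFk. Markov's inequality gives the claim. ∎

### 2.3 Soundness

Throughout this subsection we assume (1) and val(Φ) ≤ s. We will use the consequences sw ≥ rF, w ≥ 2F and 2rw ≥ 8.

If Z is a sum of independent 0/1-variables, then E[2^Z] ≤ e^{E[Z]}. Therefore

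$$\Pr[Z\ge z]\le e^{\mathrm E[Z]}\,2^{-z}. \tag{3}$$

We first show that giving different values to different copies of a variable does not help much. Let σ assign a symbol of Σ to every box. A pair (ρ, h) *agrees* with σ if ρ has value σ(b) in each of the q boxes b that it visits in round h.

**Lemma 7.** *With probability at least 0.9, at most 5sk pairs agree with σ, simultaneously for all σ.*

*Proof.* Fix σ, and let Z count the pairs that agree with it. Different pairs choose their boxes independently, so Z is a sum of independent 0/1-variables.

For a fixed round h, consider the following random assignment for Φ. Independently for each variable x with d_x > 0, take the σ-value of a uniform box in B(h, x). Since the variables of a test are distinct, the probability that ((a, i), h) agrees with σ equals the probability that this assignment extends the view a. Summing over all views gives the expected number of satisfied tests, which is at most sm. Summing over i and h gives E[Z] ≤ 2sk.

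As e² < 2³, inequality (3) yields Pr[Z ≥ 5sk] ≤ 2^{−2sk}. By (1) and (2), there are at most |Σ|^{rFk/w} ≤ 2^{sk} choices of σ. The failure probability is thus at most 2^{−sk}. This is less than 0.1, since sk ≥ sM ≥ 2rsw ≥ 8. ∎

Next we show that routes rarely close up into short rings. A *junction* is either the vertex set of a subdivided box or the set of links with a given label. In G, a junction of the second kind is a single vertex. In both graphs the junctions partition the vertex set, and the edges between different junctions are exactly the connectors. Every route passes through 2r distinct junctions in cyclic order, with one of its connectors between each two consecutive ones.

Let J be the bipartite incidence graph of routes and junctions. It is the same for H and G. A route is *tangled* if it lies on a cycle of J that contains at most 2g routes.

**Lemma 8.** *With probability at least 0.9, at most sk connectors belong to tangled routes.*

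*Proof.* Regard each route as having 2r *slots*, which the algorithm fills with r random boxes and r random labels. For slots e and e′ of different routes, define p(e, e′) to be

- 1/|B(h, x)|, if both draw a box from the pool B(h, x);
- 2/M, if both draw a label (T, j, ·) with the same T and j;
- 0, otherwise.

Condition on the contents of at most 4g slots other than e′, including e. Then e′ receives the same junction as e with probability at most p(e, e′). For boxes this follows from independence. For labels it holds because the label of e′ is uniform among at least M − 4g ≥ M/2 possibilities.

Exactly d_x M slots draw from B(h, x), and at most FM slots draw a label (T, j, ·). Since w ≥ 2F, we have

$$\sum_{e'}p(e,e')\le w \qquad\text{and}\qquad p(e,e')\le \frac wM. \tag{4}$$

Fix a route ρ₁ and an integer t with 2 ≤ t ≤ 2g. A cycle of J through ρ₁ with t routes is described by distinct routes ρ₁, …, ρ_t and two distinct slots e_i, f_i of each ρ_i. For each i, the slots f_i and e_{i+1} must receive the same junction, where e_{t+1} = e₁. All 2t slots are distinct. Revealing them pair by pair shows that this event has probability at most ∏_i p(f_i, e_{i+1}).

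We sum this bound over all descriptions. There are at most (2r)² choices of e₁ and f₁. By (4), the last factor p(f_t, e₁) is at most w/M. For each i = 2, …, t, the sum over e_i contributes a factor at most w, and the choice of f_i a factor at most 2r. Therefore

$$\Pr[\rho_1\text{ is tangled}]\le\sum_{t=2}^{2g}\frac{2r\,(2rw)^t}{M}\le \frac{4r\,(2rw)^{2g}}{M}.$$

There are at most Fk routes, each with 2r connectors. Using rF ≤ sw and (1), the expected number of connectors of tangled routes is at most

$$\frac{8r^2Fk\,(2rw)^{2g}}{M}\le \frac{4sk\,(2rw)^{2g+1}}{M}\le\frac{4sk}{(2rw)^2}\le\frac{sk}{16}.$$

Markov's inequality finishes the proof. ∎

A short cycle that avoids tangled routes need not follow a single route. It may splice several routes together in a tree-like pattern, and it escapes the constraint of any box where it changes routes. However, some route is spliced in at most one place, and one of its two rounds stays intact.

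**Lemma 9.** *Let C be a global cycle of H or G that has at most g links and uses no connector of a tangled route. Then there are a route ρ and a round h such that:*

1. *C uses all connectors of ρ;*
2. *inside each box that ρ visits in round h, C contains a path from the entry of ρ to the exit of ρ.*

*Proof.* Let R be the set of routes that have a connector on C. Every connector ends in a link, so 1 ≤ |R| ≤ 2g. Say that a route *touches* a junction z if one of its connectors lies on C and has an end in z. Call z *shared* if at least two routes touch it.

Consider the subgraph of J formed by R, the shared junctions, and the touching pairs among them. No route of R is tangled, so this subgraph is a forest. It has a vertex of degree at most one, and this vertex must be a route ρ. Thus ρ touches at most one shared junction. Call this junction z₀. If there is none, let z₀ be any junction of ρ.

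Let z ≠ z₀ be a junction of ρ, and suppose that C uses one of the two connectors of ρ at z. Then z is not shared, so C uses no connector of another route at z. A cycle crosses every cut an even number of times. Hence C also uses the other connector of ρ at z.

Since ρ ∈ R, some connector of ρ lies on C. Propagating the last observation along ρ, in both directions up to z₀, proves (1). It also shows that, for every box b ≠ z₀ of ρ, the two connectors of ρ are the only edges of C leaving b. The part of C inside b is therefore a path from the entry of ρ to its exit. The two rounds use different boxes, so one of them avoids z₀. This proves (2). ∎

*Proof of Theorem 6(c).* With probability at least 0.8, the conclusions of Lemmas 7 and 8 both hold. Take any family of disjoint global cycles in H or in G. We bound three kinds of cycles in it.

First, consider the cycles with more than g links. The graph H has at most rFk links, and G has at most rk. So there are at most rFk/g such cycles in the case of H, and at most rk/g in the case of G.

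Second, at most sk cycles use a connector of a tangled route, by Lemma 8.

For every remaining cycle C, choose a pair (ρ_C, h_C) as in Lemma 9. These pairs are distinct, by Lemma 9(1) and disjointness. Suppose that two of them contain the same box in their chosen rounds. By Lemma 9(2), this box contains disjoint entry-to-exit paths for the two routes. By Lemma 5(2), the routes have the same value there. Hence a single assignment σ to the boxes agrees with all chosen pairs. By Lemma 7, there are at most 5sk of them.

Adding the three bounds proves the claim. ∎

## 3 Hardness

In both proofs below, we turn a distinguishing algorithm into a randomized polynomial-time algorithm for an NP-hard problem. It accepts every yes-instance and rejects every no-instance with probability at least 1/2. This gives NP ⊆ coRP, and hence NP = ZPP. Uniform choices are made by rejection sampling, and we accept in the negligibly likely event that sampling takes too long.

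### 3.1 Weak separation for L ≤ log n

For Theorem 1, the size of H in Theorem 6(b) must be close to k/s. This requires tests with few accepted tuples. We use Håstad's PCP with arbitrarily small amortized free-bit complexity, in the following form with perfect completeness.

**Theorem 10 (from [15], see also [16]).** *For every δ > 0 there are positive integers q₀, F₀ and a rational 0 < s₀ < 1, with F₀ ≤ s₀^{−δ}, such that it is NP-hard to distinguish val(Φ₀) = 1 from val(Φ₀) ≤ s₀ for (q₀, F₀)-systems Φ₀ over {0, 1}.*

*Proof of Theorem 1.* Apply Theorem 10 with δ = ε/4. Constants hidden in asymptotic notation depend only on ε, and L₀ is taken large in terms of ε.

Let Φ₀ have N variables. By adding unused variables, we may assume that N is large. Put n = N⁴ and L = L(n), so that L₀ ≤ L ≤ 4 log N. Let t be the largest integer with s₀^{−t} ≤ L^{1−3δ}. Then 1 ≤ t = O(log L).

*Amplification.* Form a system Φ with m = NL tests. Each is the conjunction of t independent uniformly random tests of Φ₀. If val(Φ₀) = 1, then always val(Φ) = 1.

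Suppose that val(Φ₀) ≤ s₀, and put μ = s₀^t m ≥ N. A fixed assignment satisfies at most μ tests of Φ in expectation. By (3), it satisfies 4μ or more with probability at most 2^{−2μ}. A union bound over the 2^N assignments shows that, with probability at least 0.9,

$$\mathrm{val}(\Phi)\le s:=4s_0^t=\Theta(L^{-1+3\delta}).$$

After padding, Φ is a (q, F)-system with q = q₀t = O(log L) and F = F₀^t ≤ L^δ. Also, s ≤ 1.

*Parameters.* Put r = 2q and

$$w=\lceil rF/s\rceil=O(L^{1-2\delta}\log L),\qquad g=\left\lfloor \frac{L}{8\log L}\right\rfloor .$$

Then rwF = O(L^{1−δ} log² L), and hence

$$200\,rwF\le L. \tag{5}$$

Let M be the least multiple of w that is at least N³/L². Using (5) and L ≤ 4 log N, we get for large N

$$(2rw)^{2g+3}\le L^3\,2^{L/4}\le L^3N\le N^3/L^2\le M .$$

Thus (1) holds. Moreover, k = mM satisfies

$$n/L\le k\le n/L+mw\le 2n/L. \tag{6}$$

*The decision procedure.* Run Algorithm 1, which takes polynomial time. If H has more than n vertices, accept. Otherwise, add isolated vertices until H has exactly n vertices, run the distinguishing algorithm, and accept if it reports the first alternative.

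If val(Φ₀) = 1, then ocp(H) ≥ k ≥ n/L by Theorem 6(a), so we always accept.

Suppose that val(Φ₀) ≤ s₀. With probability at least 0.6, we have val(Φ) ≤ s and the conclusions of Theorem 6(b) and (c) hold. In that case, (5) and (6) show that Algorithm 1 produces at most 100rwFk ≤ n vertices. Since odd cycles are global,

$$\mathrm{ocp}(H)\le\Big(6s+\frac{rF}{g}\Big)\frac{2n}{L}=O\big(L^{-1+3\delta}+L^{-1+\delta}\log^2L\big)\,\frac nL\le \frac{n}{L^{2-\varepsilon}} .$$

The last step uses 3δ < ε and L ≥ L₀. Hence we reject. ∎

*Proof of Corollary 2.* Apply Theorem 1 with L = ⌊log n⌋ and with ε/2 in place of ε. For large n, we have n/L ≥ n/log n and n/L^{2−ε/2} ≤ n/log^{2−ε} n. This proves (1).

If ocp ≥ n/L, an algorithm as in (2) finds Ω(ocp^{2−ε}/n^{1−ε}) = Ω(n/L^{2−ε}) disjoint odd cycles. For large n this exceeds n/L^{2−ε/2}, so the algorithm would distinguish the two cases.

Finally, the ratio between the two cases is L^{1−ε/2}, which exceeds log^{1−ε} n for large n. In a subcubic graph, two cycles are edge-disjoint exactly when they are vertex-disjoint. This proves (3). ∎

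### 3.2 A gap of Ω(log n/log log n)

The bound for G in Theorem 6(c) has no factor F. We can therefore afford many accepted tuples, and use a PCP with a constant number of queries over a large alphabet. The following is the case of error 1/log N of the sliding scale conjecture. The conjecture is a theorem in this range; see [8, Section 1] for this formulation.

**Theorem 11 (from [21, 3, 7]).** *There are a constant q and a polynomial-time reduction that maps a 3-CNF formula of size N to a (q, |Σ|^q)-system Φ over an alphabet of size |Σ| = (log N)^{O(1)}. If the formula is satisfiable, then val(Φ) = 1. Otherwise, val(Φ) ≤ 1/⌈log N⌉.*

*Proof of Theorem 3.* Let Φ be given by Theorem 11, with N large. Put r = 2q, F = |Σ|^q, s = 1/⌈log N⌉, and

$$w=\frac{rF\lceil\log|\Sigma|\rceil}{s},\qquad g=\left\lceil\frac{\log N}{\log\log N}\right\rceil,\qquad M=(2rw)^{2g+3}.$$

These parameters satisfy (1), and w divides M. Since w = (log N)^{O(1)}, we have M = N^{O(1)}. Algorithm 1 therefore constructs G in polynomial time. After adding isolated vertices if necessary, its number n of vertices satisfies N ≤ n ≤ N^{O(1)}. Let k = mM.

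If the formula is satisfiable, then always ocp(G) = oct(G) = k, by Theorem 6(a). Otherwise, by Theorem 6(c), with probability at least 0.8 the number of disjoint global cycles in G is at most

$$\Big(6s+\frac rg\Big)k=O\Big(\frac{\log\log N}{\log N}\Big)k=O\Big(\frac{\log\log n}{\log n}\Big)k. \tag{7}$$

Since odd cycles are global, this also bounds ocp(G). Taking c to be the constant in (7) proves the theorem. ∎

*Proof of Corollary 4.* In the graph G just constructed, let S be the set of links. The S-cycles are exactly the global cycles. If the formula is satisfiable, there are always k disjoint ones. Otherwise, with probability at least 0.8, the size of every packing is bounded by (7). ∎
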